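# TWO ELEMENTARY PARTIAL RESULTS ON PACKING 28, 29, AND 30 CIRCLES IN A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markót and Csendes located the optimal packings of 28, 29, and 30 equal circles in a square by a large interval computation. This paper does not give a new proof of their full theorem. It proves two partial results, both checkable by hand. First, the largest minimal distance of $n$ points in the unit square is at most $(2/(\sqrt3(n-9)))^{1/2}$ for $n=28,29,30$. This bound is unconditional and improves on the Groemer–Oler inequality, but it is 4 to 7 percent above the true values. Second, consider the sets of 30 points that have at least six points in each corner rectangle of width $1/3$ and height $3/7$. Among these, the largest minimal distance is exactly $(20-\sqrt{10})/75$, and the maximizer is unique up to reflection. For $n=30$ this replaces the final, local part of the computer proof. The global search is not replaced.

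**Key words.** circle packing, optimality proof, Oler's inequality, Voronoi diagram

**AMS subject classifications.** 52C15, 52C26

## 1. Introduction.

Packing equal circles in a square is an old problem of discrete geometry. Good packings are readily found by numerical search, but most known optimality proofs rest on an extensive case analysis by computer.

The proof of Markót and Csendes [7] for 28, 29, and 30 circles has two parts. The global part divides the square into 42 tiles and shows that, up to symmetry, only one choice of occupied tiles can carry an optimal packing. The local part encloses the optimal packings within that choice.

Our aim was a simpler proof of the whole theorem, and we fall short of it. We give an elementary proof of the local part for $n=30$, with an exact conclusion (Theorem 7.2). Without any assumption on the location of the points, we obtain only non-sharp upper bounds (Theorem 7.1). The global part for all three values of $n$, and the local part for $n=28,29$, are not reproved.

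Section 2 states the problem and reviews earlier work. In §3 we derive an area identity, which gives a packing inequality in §4. Section 5 prepares the local argument, and §6 shortens the treatment of free circles in [7]. The results for 28, 29, and 30 points are proved in §7.

## 2. Problem definition and history.

We use the equivalent point formulation of the problem. Put

$$m_n=\max_{p_1,\dots,p_n\in[0,1]^2}\ \min_{i\ne j}|p_i-p_j|.$$

Call a set *separated* if its mutual distances are at least 1. Then $1/m_n$ is the side of the smallest square that contains $n$ separated points.

Computer-aided proofs reached $n=27$ in the work of Nurmela and Östergård [9]. The theorem of [7] encloses

$$m_{28}=0.2305354936\ldots,\qquad m_{29}=0.2268829007\ldots,\qquad m_{30}=0.2245029645\ldots$$

in intervals of width at most about $2\cdot10^{-14}$. It also encloses all optimizers up to symmetry. The 30-point packing itself appears in [8]. Markót later verified the contact structures of the three packings [5] and treated $n=31,32,33$ [6], again by interval methods.

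The classical bound that needs no computer is due to Groemer [3] and Oler [10]; see also Folkman and Graham [2]. For $n$ separated points in a square of side $s$ it reads

$$n\le \frac{2}{\sqrt3}\,s^2+2s+1. \tag{2.1}$$

Several ideas below come from earlier work.

- Estimating the Delaunay triangles of a saturated set is the method used by Chang and Wang [1] for Thue's theorem.
- The closest work to §§3–4 that we know is the proof of the Erdős–Oler conjecture by Wang, Yue, and Zeng [11]. They also divide the area into Delaunay triangles and trapezoids along the boundary, and they exploit the integrality of the number of boundary links. Their container is an equilateral triangle.
- The rules in §5 are a coordinatewise form of the method of active areas [7, 9], and our tiles are those of [7]. Our addition is the use of convexity, which replaces the iteration by seven evaluations and yields the exact limit.

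## 3. Voronoi cells in a square.

Let $Q=[0,s]^2$, and let $P$ be a set of $N$ interior points of $Q$. We call $P$ *generic* if

- no four of its points lie on a circle,
- no point of $\partial Q$ is equidistant from three of them, and
- no corner of $Q$ is equidistant from two of them.

Any such $P$ can be made generic by an arbitrarily small perturbation.

The *cell* of $p\in P$ consists of the points of $Q$ that have $p$ as a nearest point in $P$. For generic $P$ the cells are convex polygons that tile $Q$. Their vertices are the corners of $Q$, the *inner nodes*, where three cells meet, and the *boundary nodes*, where two cells meet on a side of $Q$.

To an inner node we attach the triangle spanned by its three nearest points.

Now let $z$ be a boundary node on the bottom side, with the cell of $p=(x,h)$ to its left and the cell of $q=(x',h')$ to its right. The difference $|z-p|^2-|z-q|^2$ increases as $z$ moves to the right, so $g=x'-x$ is positive. To $z$ we attach the trapezoid between the segment $pq$ and the side. It has *width* $g$ and area $g(h+h')/2$. The other sides are treated in the same way. The widths along one side telescope, so their sum is at most $s$.

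**Lemma 3.1.** *Let $P$ be generic, with $V$ inner nodes and $B$ boundary nodes. Then $V+B=2N-2$. Moreover, the areas of the $V$ triangles and the $B$ trapezoids have sum at most $s^2$.*

*Proof.* Add the exterior angles of all cells. Each node contributes $\pi$ and each corner contributes $\pi/2$. Hence $2\pi N=\pi(V+B)+2\pi$, which is the first claim.

Write $[a,b,c]$ for the signed area of a triangle. The cell of $p$ has area $\sum[p,u,v]$, summed over its counterclockwise edges $uv$. We redistribute these terms among the vertices.

If $uv$ separates the cells of $p$ and $q$, then

$$[p,u,v]+[q,v,u]=[p,u,q]+[q,v,p].$$

If $uv$ lies on a side of $Q$, and $p'$ is the projection of $p$ to that side, then

$$[p,u,v]=[p,u,p']+[p,p',v].$$

In both cases, give the first term on the right to $u$ and the second to $v$.

An inner node $u$, with nearest points $p,q,r$ in counterclockwise order, receives

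$$[p,q,u]+[q,r,u]+[r,p,u]=[p,q,r].$$

This is the area of its triangle. A boundary node $z$ receives $[p,p',z]+[p,z,q]+[q,z,q']$, which is the area of its trapezoid. The corner $(0,0)$ receives $xy\ge0$, where $(x,y)$ is its nearest point in $P$, and similarly for the other corners. The total is $s^2$. □

## 4. A global upper bound.

Put $\Delta=\sqrt3/4$ and $\varepsilon=1-\sqrt3/2$.

**Lemma 4.1.** *Let $P$ be generic and separated, and suppose that every point of $Q$ is within distance 1 of $P$. Then every triangle has area at least $\Delta$. Every trapezoid has width $g\ge1/2$, and its area is at least*

$$\frac\Delta2\quad\text{if } g\le\frac{\sqrt3}{2},\qquad\qquad \frac\Delta2\cdot\frac{1-g}{\varepsilon}\quad\text{if } g>\frac{\sqrt3}{2}.$$

*Proof.* A triangle has sides at least 1 and circumradius at most 1. By the sine rule its angles are at least $30^\circ$. Its largest angle therefore lies in $[60^\circ,120^\circ]$, and its area is at least $\frac12\sin60^\circ=\Delta$.

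At a boundary node $z$ on the bottom side, write

$$p=z+\rho(\cos\alpha,\sin\alpha),\qquad q=z+\rho(\cos\beta,\sin\beta),$$

where $\rho\le1$ and $0\le\beta<\alpha\le\pi$. Since $1\le|p-q|=2\rho\sin\frac{\alpha-\beta}2$, we have $\frac{\alpha-\beta}2\ge\frac\pi6$. Thus $\frac{\alpha+\beta}2\in[\frac\pi6,\frac{5\pi}6]$, and

$$g=|p-q|\sin\frac{\alpha+\beta}{2}\ge\frac12 .$$

For $g\ge1$ the area bound is trivial. For $g<1$ we have $h+h'\ge|h-h'|\ge\sqrt{1-g^2}$, so the area is at least $\frac12g\sqrt{1-g^2}$. On $[1/2,\sqrt3/2]$ this is at least $\Delta/2$. On $[\sqrt3/2,1]$, concavity gives $\sqrt{1-g^2}\ge(1-g)/(2\varepsilon)$, and $g/2\ge\Delta$. This proves the second bound. □

**Theorem 4.2.** *Let $K\ge0$ be an integer, and let $0<s<K+(\sqrt3-1)/2$. If a square of side $s$ contains $n$ separated points, then*

$$n\le\frac{2}{\sqrt3}\,s^2+2K+1. \tag{4.1}$$

*Proof.* By a slight dilation and a passage to the limit, we may assume that the mutual distances exceed 1.

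Among the subsets of $Q$ with all distances greater than 1, choose a set $P$ of largest cardinality $N\ge n$. Shrink it slightly into the interior and perturb it to be generic, keeping the distances greater than 1. By the choice of $N$, every point of $Q$ is within distance 1 of $P$. So Lemma 4.1 applies.

We claim that if a side carries $k$ trapezoids, their total area is at least $(k-K)\Delta$. Suppose that $j$ of them have width at most $\sqrt3/2$, and put $\mu=2(k-K)-j$. If $\mu\le0$, these $j$ trapezoids already have enough area.

Otherwise $\mu\ge1$. The $j$ trapezoids each have $1-g\le1/2$, all the widths sum to at most $s$, and $s<K+\frac12-\varepsilon$. Summing over the other $k-j$ trapezoids, we get

$$\sum(1-g)\ \ge\ k-s-\frac j2\ \ge\ \frac{\mu-1}2+\varepsilon\ \ge\ \mu\varepsilon .$$

By Lemma 4.1 the total area is at least $(j+\mu)\Delta/2=(k-K)\Delta$. This proves the claim.

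Lemma 3.1 now gives

$$s^2\ge V\Delta+(B-4K)\Delta=(2N-2-4K)\Delta,$$

and (4.1) follows. □

Thus the term $2s$ in (2.1) can be replaced by $2\lfloor s\rfloor$ whenever the fractional part of $s$ is less than $(\sqrt3-1)/2\approx0.366$.

## 5. An elimination procedure based on convexity.

Write $c(u)=\sqrt{1-u^2}$ for $0\le u\le1$. We shall alternate two evident rules.

**(R1)** If two points of a separated set differ by at most $u$ in one coordinate, they differ by at least $c(u)$ in the other.

**(R2)** If $z_0\le\dots\le z_r$ lie in $[0,L]$ and successive gaps are at least $t$, then $z_i\in[it,\ it+L-rt]$.

Put

$$d=\frac{20-\sqrt{10}}{75},\qquad \sigma=\frac1d=\frac{100+5\sqrt{10}}{26},\qquad a=\frac\sigma5,\qquad e=\sigma-4.$$

Then $26\sigma^2-200\sigma+375=0$, which says that $a^2+e^2=1$. Also $4.4542<\sigma<4.4543$, so

$$W:=\sigma/3<1.485,\qquad H:=3\sigma/7<1.909.$$

The rules will lead to the following four functions:

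$$\begin{aligned}
\Phi_1(u)&=H-2c(w), & w&=W-c(u),\\
\Phi_2(u)&=\sigma-5c(w), & w&=W-c(u),\\
\Phi_3(u)&=\sigma-5c(w), & w&=\sigma-1.988-2c(u),\\
\Phi_4(u)&=\sigma-5c(w), & w&=\sigma-4c(u).
\end{aligned}$$

**Lemma 5.1.** *The inequality $\Phi_i(u)<u$ holds on $[0.25,0.637]$ for $i=1$, on $[0.1,0.25]$ for $i=2$, on $[0.15,0.27]$ for $i=3$, and on $(0,0.15]$ for $i=4$.*

*Proof.* The function $-c$ is convex and increasing on $[0,1]$. In each case $w$ is therefore a convex increasing function of $u$. On the stated interval it takes values in $[0,1]$: it is positive at $u=0$, and Table 5.1 bounds it at the right endpoint. Hence $\Phi_i$ is convex there, and it suffices to examine the endpoints.

We have $\Phi_4(0)=\sigma-5c(e)=0$. The other seven endpoints are handled in Table 5.1. □

**Table 5.1.** *Endpoint estimates. The bounds on $c$ are checked by squaring.*

| Function | $u$ | $c(u)>$ | $w<$ | $c(w)>$ | $\Phi_i(u)<$ |
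|---|---|---|---|---|---|
| $\Phi_1$ | 0.637 | 0.770 | 0.715 | 0.699 | 0.511 |
| $\Phi_1$ | 0.250 | 0.968 | 0.517 | 0.855 | 0.199 |
| $\Phi_2$ | 0.250 | 0.968 | 0.517 | 0.855 | 0.180 |
| $\Phi_2$ | 0.100 | 0.994 | 0.491 | 0.871 | 0.100 |
| $\Phi_3$ | 0.270 | 0.962 | 0.543 | 0.839 | 0.260 |
| $\Phi_3$ | 0.150 | 0.988 | 0.491 | 0.871 | 0.100 |
| $\Phi_4$ | 0.150 | 0.988 | 0.503 | 0.864 | 0.135 |

## 6. Handling free circles.

For $n=28,29$ the computation in [7] temporarily fixes a point that is free to move. The justification [7, Theorem 7.2] examines each elimination test separately. It is enough to know that the tests never discard a configuration with minimal distance at least the cutoff $\tau$. The following observation is not needed in §7.

**Proposition 6.1.** *Let $Z=Z_1\times\dots\times Z_n$ be a product of plane sets, and let $I\subseteq\{1,\dots,n\}$. For each $k\in I$, let $p_k\in Z_k$ have distance at least $\tau$ from every $Z_j$ with $j\ne k$. Form $Z'$ from $Z$ by replacing $Z_k$ with $\{p_k\}$ for all $k\in I$.*

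*Suppose that $Z''_1\times\dots\times Z''_n$ contains every configuration in $Z'$ with minimal distance at least $\tau$. Then every $z\in Z$ with minimal distance at least $\tau$ satisfies $z_j\in Z''_j$ for all $j\notin I$.*

*Proof.* Replace $z_k$ by $p_k$ for all $k\in I$. The new configuration lies in $Z'$ and still has minimal distance at least $\tau$. Its components outside $I$ are those of $z$. □

## 7. Results for $n=28$, $29$, and $30$.

### 7.1. Unconditional bounds.

**Theorem 7.1.** *For $n\in\{28,29,30\}$,*

$$m_n\le\left(\frac{2}{\sqrt3\,(n-9)}\right)^{1/2}.$$

*Proof.* Let $s=1/m_n$. If $s<4+(\sqrt3-1)/2$, Theorem 4.2 with $K=4$ gives $s^2\ge\frac{\sqrt3}2(n-9)$. Otherwise $s^2>19>\frac{\sqrt3}2\cdot21$, and the same inequality holds. □

**Table 7.1.** *Upper bounds for $m_n$, rounded upwards, and the values from* [7].

| $n$ | From (2.1) | Theorem 7.1 | $m_n$ |
|---|---|---|---|
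| 28 | 0.2472 | 0.2466 | 0.23053… |
| 29 | 0.2420 | 0.2403 | 0.22688… |
| 30 | 0.2370 | 0.2345 | 0.22450… |

These bounds are far weaker than the computer-aided ones. Their merit is the short proof.

### 7.2. Thirty points with full corner rectangles.

Let $\pi_0,\dots,\pi_5$ be either of the two alternating sequences of zeros and ones. Consider the set

$$\bigl\{\,\bigl(jd+\pi_i(1-4d),\ i/5\bigr)\ :\ 0\le i\le5,\ 0\le j\le4\,\bigr\}. \tag{7.1}$$

The two sets so obtained are mirror images of each other. After scaling by $\sigma$, the points become $(j+\pi_ie,\ ia)$. Since $a^2+e^2=1$, $e<1/2$, and $2a>1$, the sets (7.1) have minimal distance exactly $d$.

By the *corner rectangles* we mean the four closed rectangles of width $1/3$ and height $3/7$ at the corners of the unit square. Each of them contains six points of (7.1).

**Theorem 7.2.** *Let $P$ be a set of 30 points in the unit square with mutual distances at least $d=(20-\sqrt{10})/75$. Suppose that each corner rectangle contains at least six points of $P$. Then $P$ is one of the two sets (7.1). In particular, its minimal distance equals $d$.*

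*Proof.* Scale by $\sigma$, so that $P$ is a separated subset of $[0,\sigma]^2$. Divide each corner rectangle into two columns and three rows of equal tiles. A tile has width less than $0.743$ and height less than $0.637$, so its diameter is less than 1. The six points of a corner rectangle therefore occupy its six tiles, one point in each.

Label these 24 points $p_{ij}=(x_{ij},y_{ij})$. The row index $i=0,\dots,5$ runs from bottom to top, and the column index $j\in\{0,1,3,4\}$ runs from left to right.

*Step 1: the four outer columns.* Let $\eta$ be the largest of the numbers $|y_{i0}-y_{i1}|$ and $|y_{i3}-y_{i4}|$. The tiles give $\eta<0.637$.

By (R1), $x_{i1}-x_{i0}\ge c(\eta)$. Hence

$$x_{i0}\in[0,\ W-c(\eta)],\qquad x_{i1}\in[c(\eta),\ W],$$

and symmetrically on the right. So each of the four columns lies in a vertical strip of width $w=W-c(\eta)$. By (R1), the vertical gaps in each column are at least $c(w)$.

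Apply (R2) to the three points of a column that lie in one corner rectangle. It places the two points of each row of that rectangle in a common horizontal strip of height $H-2c(w)$. Thus $\eta\le\Phi_1(\eta)$. Applying (R2) to all six points of each column gives, in the same way, $\eta\le\Phi_2(\eta)$.

By Lemma 5.1, the first inequality forces $\eta<0.25$, and the second then forces $\eta<0.1$. The fourth row of Table 5.1 and (R2) now give, for $j\in\{0,1,3,4\}$,

$$\begin{gathered}
x_{i1}\ge0.994,\qquad x_{i3}\le\sigma-0.994,\\
y_{ij}\in[0.871i,\ 0.871i+0.1],\qquad 0.871\le y_{i+1,j}-y_{ij}\le0.971.
\end{gathered} \tag{7.2}$$

*Step 2: the other six points.* Let $q=(x,y)$ be one of them. By (7.2), there is a row $i$ for which $y$ is within $0.486$ of both $y_{i0}$ and $y_{i1}$. If $x\le W$, the tiles show that $x$ is within $0.743$ of $x_{i0}$ or of $x_{i1}$. This is impossible, because $0.486^2+0.743^2<1$. Thus $x>W$, and $q$ lies to the right of column 1.

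We claim that $x\ge1.954$. If $|y-y_{i1}|\le0.28$ for some $i$, then

$$x\ge0.994+c(0.28)=1.954.$$

Otherwise, by (7.2), $y$ lies between some $y_{i1}$ and $y_{i+1,1}$. It is then within $0.971-0.28=0.691$ of both. By (R1), the abscissas of $p_{i1}$ and $p_{i+1,1}$ differ by at least $c(0.971)>0.239$. One of them therefore exceeds $0.994+0.239=1.233$, and

$$x>1.233+c(0.691)>1.233+0.722>1.954.$$

This proves the claim. By symmetry, $x\le\sigma-1.954$.

The six points thus lie in a vertical strip of width less than $0.547$. Label them $p_{02},\dots,p_{52}$ from bottom to top. Their vertical gaps are at least $c(0.547)>0.837$, and by (7.2) the same lower bound holds in the other four columns. By (R2), each row $p_{i0},\dots,p_{i4}$ lies in a horizontal strip of height $\sigma-5\cdot0.837<0.27$. Its points are in order from left to right.

*Step 3: the middle column.* Let $\zeta<0.27$ be the largest of the numbers $|y_{i2}-y_{i1}|$ and $|y_{i2}-y_{i3}|$. By (R1) and (7.2),

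$$0.994+c(\zeta)\le x_{i2}\le\sigma-0.994-c(\zeta).$$

The middle column therefore lies in a vertical strip of width $w=\sigma-1.988-2c(\zeta)$. All five columns have vertical gaps at least $\min\{0.871,c(w)\}$, so (R2) gives

$$\zeta\le\max\{0.1,\ \Phi_3(\zeta)\}.$$

Lemma 5.1 yields $\zeta<0.15$.

*Step 4: the exact position.* Let $\theta=\max\{\eta,\zeta\}<0.15$. In every row the horizontal gaps are at least $c(\theta)$. By (R2), every column lies in a vertical strip of width $\sigma-4c(\theta)$. Applying (R1) and (R2) once more, we obtain $\theta\le\Phi_4(\theta)$. By Lemma 5.1, $\theta=0$.

All horizontal gaps are now at least 1, so $x_{ij}\in[j,j+e]$. All vertical gaps are then at least $c(e)=a=\sigma/5$, so $y_{ij}=ia$. By (R1), $|x_{i+1,j}-x_{ij}|\ge c(a)=e$. Hence in each column the numbers $x_{ij}-j$ alternate between $0$ and $e$.

If columns $j$ and $j+1$ alternated in opposite ways, some row would have $x_{ij}=j+e$ and $x_{i,j+1}=j+1$. That horizontal gap is less than 1, a contradiction. So all columns alternate in the same way, and scaling back gives (7.1). □

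**Remark 1.** The tile combination that survives the global search for $n=30$ in [7] is the one containing the box of [7, Table 8.6]. It includes all 24 tiles of the corner rectangles. If one accepts that search, Theorem 7.2 gives $m_{30}=(20-\sqrt{10})/75$ exactly, with the optimizer unique up to the symmetries of the square. No interval refinement is then needed. This conclusion depends on the computation in [7], whereas Theorem 7.2 itself does not.

## 8. Summary and future work.

We proved non-sharp upper bounds for $m_{28}$, $m_{29}$, and $m_{30}$. We also solved the 30-point problem exactly under the assumption that each corner rectangle contains six points. Neither proof uses a computer or any result of [7].

For $n=30$, a complete elementary proof now requires one further statement: every optimal configuration, possibly after a quarter turn, has six points in each corner rectangle. We have not proved this. For $n=28$ and $29$, the optimal packings are less regular, and both the global and the local part still rest on computation.
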